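\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calT}{\mathcal T}
\newcommand{\calR}{\mathcal R}
\newcommand{\calE}{\mathcal E}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{Cluster-weighted count regression with many Gaussian covariates:
nearly linear-time estimation for a fixed number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-weighted model with $K$ components and $p$ Gaussian covariates has of order $Kp^2$ parameters. Its covariate distribution is a general Gaussian mixture, whose estimation is believed to require time $p^{\Omega(K)}$. We show that the regression part of the zero-inflated negative binomial cluster-weighted model avoids both costs. For fixed $K$, bounded parameters, and mixing proportions and covariance eigenvalues bounded away from zero, it can be estimated to any fixed accuracy from $O(p)$ observations, in time nearly linear in the size of the data. No starting value or separation between components is needed. If the slopes have bounded $\ell_1$ norms, $O(\log p)$ observations suffice. If the slopes are separated, all parameters, including the covariance matrices, can be estimated at the minimax rate $\sqrt{p/n}$ in $O(np^2)$ operations. An assumption on the count distribution is essential. When the overdispersion is left unspecified apart from a moment bound, $O(p)$ observations still determine the slopes, but efficient statistical query algorithms need the precision of almost $p^{(K-2)/2}$ observations.
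\end{abstract}

\section{Introduction}\label{sec:intro}

Counts of medical visits, accidents, or insurance claims often contain more zeros than a single regression can explain (Lambert, 1992). They also tend to come from subpopulations that differ both in their covariates and in how they respond to them. Cluster-weighted models (CWMs) describe such data by giving each latent group its own covariate distribution and its own regression (Gershenfeld, 1997; Ingrassia et al., 2015). Park, McLachlan and Oh (2026) introduce the zero-inflated negative binomial CWM (ZINBCWM), prove that it is identifiable, and fit it by an EM algorithm. They point out two limitations. The parameter count may prevent use with high-dimensional covariates, and the negative binomial distribution may be too rigid. For the latter they suggest Poisson mixtures with unspecified mixing distributions.

The first limitation appears severe. With $p$ continuous covariates and $K$ components, the covariates follow a Gaussian mixture with unrestricted covariance matrices. Such mixtures can be estimated in time polynomial in $p$, but the degree of the polynomial grows with $K$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010). For statistical query algorithms this growth is unavoidable (Diakonikolas, Kane and Stewart, 2017). It is therefore unclear whether the regressions of a CWM can be estimated at a cost whose dependence on $p$ does not deteriorate with $K$.

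Work on mixtures of regressions does not settle this question. Guarantees for penalized likelihood concern optimizers of a nonconvex criterion (St\"adler, B\"uhlmann and van de Geer, 2010), and those for regularized EM require a good starting value (Yi and Caramanis, 2015). Tensor methods for mixtures of generalized linear models use a known covariate distribution common to all components (Sedghi, Janzamin and Anandkumar, 2016). For linear regressions with standard Gaussian covariates, much stronger results on the dependence on $K$ are available; see Chen, Li and Song (2020) and the recent preprint arXiv:2612.50967. Candocia, Varma and Davenport (2026) study linear responses with component-specific covariate means and identity covariance matrices. The closest result is that of Li and Liang (2018), who allow unknown component-specific covariance matrices and obtain a sample size nearly linear in $p$. Their responses are noiseless linear functions of centered covariates, and their slopes are separated.

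We prove that, for fixed $K$ and the parameter bounds of Section~\ref{sec:model}, the regression part of the ZINBCWM can be estimated to accuracy $\eps$ from $\eps^{-C}p$ observations in nearly linear time. The constant $C$ depends on $K$ and on the bounds, but not on $p$. The components may overlap or coincide, and any of them may be Poisson. For slopes of bounded $\ell_1$ norm, the factor $p$ is replaced by $\log p$. For separated slopes, we estimate the whole model at the minimax rate $\sqrt{p/n}$ in $O(np^2)$ operations, and a bounded number of count and categorical covariates may be added. In that case, observing the response also removes the computational obstacle to estimating the covariate mixture. We then show that the two limitations above are connected: with unspecified mixing distributions, the slopes remain estimable from $O(p)$ observations, but statistical query algorithms incur a power of $p$ that grows linearly in $K$.

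The method rests on the effect of omitting covariates. If only a projection of the covariates is kept, the omitted part of each linear predictor becomes lognormal overdispersion. This can be distinguished from the gamma overdispersion of the negative binomial distribution. A low-dimensional fit therefore measures how much of the slopes the projection misses, and a reweighted second-moment matrix supplies a direction that reduces this quantity by a fixed fraction. Descent guided by reweighted moments is due to Li and Liang (2018). Related constructions of subspaces are principal Hessian directions (Li, 1992) and the filtered principal components of Chen, Klivans and Meka (2021). Our contribution is a criterion for count responses, where the residual of the linear predictor is unobserved, and a proof that descent on it cannot stall even though negative binomial components can mask one another.

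Section~\ref{sec:background} recalls the model and two algebraic facts. Section~\ref{sec:main} develops the estimator, Section~\ref{sec:semi} treats unspecified overdispersion, and Section~\ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Zero-inflated cluster-weighted models}

Let $Z\in\{1,\ldots,K\}$ be a latent label with $\Pr(Z=k)=\pi_k$, and let
\[
 X\mid Z=k\sim N_p(\mu_k,\Sigma_k).
\]
Component 1 consists of structural zeros, so that $Y=0$ when $Z=1$. Given $X$ and $Z=k\ge2$, the response has a negative binomial distribution with mean
\[
 \lambda_k(X)=\exp(a_k+b_k^\top X)
\]
and variance $\lambda_k(X)+\alpha_k\lambda_k(X)^2$. The value $\alpha_k=0$ stands for the Poisson distribution. We observe $n$ independent copies of $(X,Y)$. Discrete covariates are added in Corollary~\ref{cor:mixed}.

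Write $(y)_j=y(y-1)\cdots(y-j+1)$. In count component $k$, the conditional expectation of $(Y)_j$ is $\lambda_k(X)^j\prod_{i=0}^{j-1}(1+i\alpha_k)$. Completing the square in the Gaussian density gives, for $j\ge1$ and any polynomial $f$,
\begin{equation}\label{eq:tilt}
 \E\{(Y)_jf(X)\}=\sum_{k=2}^K\pi_kw_k(j)\,\E f(X_{kj}),
 \qquad X_{kj}\sim N_p(\mu_k+j\Sigma_kb_k,\Sigma_k),
\end{equation}
where
\begin{equation}\label{eq:w}
 w_k(j)=\kappa_k^{j^2}\xi_k^j\prod_{i=0}^{j-1}(1+i\alpha_k),
 \qquad \xi_k=e^{a_k+b_k^\top\mu_k},
 \qquad \kappa_k=e^{b_k^\top\Sigma_kb_k/2}.
\end{equation}
The structural zeros do not contribute to~\eqref{eq:tilt}.

\subsection{Semialgebraic bounds}

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, quantifiers over real variables, and hence finite infima and suprema, preserve this property. We use two facts from Bochnak, Coste and Roy (1998, Section 2.6).

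\begin{enumerate}[label=(F\arabic*),leftmargin=3.2em]
\item A real-valued semialgebraic function on a half-line grows at most polynomially. Consequently, a nonincreasing semialgebraic function $f:(0,1/2]\to[0,\infty)$ satisfies $f(\eta)\le\eta^{-C}$ for some $C$.
\item If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^{C}\le C'|f|$ for some $C,C'>0$.
\end{enumerate}

The combination of such facts with the Hilbert basis theorem to estimate mixtures is due to Belkin and Sinha (2010). We apply it only in dimensions bounded in terms of $K$.

\section{High-dimensional cluster-weighted modeling}\label{sec:main}

\subsection{Model formulation}\label{sec:model}

Fix known constants $K\ge2$ and $B\ge K$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. The letters $c$ and $C$ denote positive constants that depend only on $(K,B)$ and may change between occurrences.

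\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item For every $k$, we have $\pi_k\ge1/B$, $\|\mu_k\|\le B$, and $B^{-1}I\preceq\Sigma_k\preceq BI$. For $k\ge2$, we have $|a_k|\le B$ and $\|b_k\|\le B$.
\item The count components are negative binomial or Poisson, with $0\le\alpha_k\le B$.
\end{enumerate}

Components may coincide. Thus $K$ may be an upper bound on their number, at the price of replacing $B$ by $KB$. Our first target is the regression measure
\[
 \calR=\sum_{k=2}^K\pi_k\,\delta_{(a_k,b_k,\alpha_k)}.
\]
Finite measures are compared by the bounded Lipschitz distance
\[
 \dBL(\calR,\calR')=\sup\Big\{\Big|\int f\,d(\calR-\calR')\Big|:\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}.
\]
Taking $f=1$ shows that this distance controls the error in the structural-zero proportion. Taking $f$ to be a truncated distance to a support gives
\begin{equation}\label{eq:atoms}
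 \begin{gathered}
 \text{if all atoms have mass at least $1/B$ and $\dBL\le\eta<1/B$, then}\\
 \text{every atom of either measure is within $B\eta$ of an atom of the other.}
 \end{gathered}
\end{equation}

Let $V\subset\R^p$ be a subspace of dimension $r\le2K$. Let the columns of $U\in\R^{p\times r}$ be an orthonormal basis of $V$, and put $T=U^\top X$. The projected parameter of count component $k$ is
\[
 \vt_k=(\alpha_k,\xi_k,\kappa_k,m_k,v_k,S_k),
\]
where $m_k=U^\top\mu_k$, $v_k=U^\top\Sigma_kb_k$, and $S_k=U^\top\Sigma_kU$. It belongs to the compact convex semialgebraic set $\calT_r$ defined by
\begin{gather*}
 0\le\alpha\le B,\qquad e^{-2B^2}\le\xi\le e^{2B^2},\qquad 1\le\kappa\le e^{B^3},\\
 \|m\|\le B,\qquad \|v\|\le B^2,\qquad B^{-1}I\preceq S\preceq BI.
\end{gather*}
This set does not depend on $p$. For $\vt\in\calT_r$, define $w_\vt(j)$ as in~\eqref{eq:w}, and let
\[
 \psi_\vt(j,t)=w_\vt(j)\,\phi_r(t;m+jv,S),
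\]
where $\phi_r$ is the $r$-variate Gaussian density. For $r=0$, this density is one and integration over $t$ is omitted. With $\Gamma=\sum_{k\ge2}\pi_k\delta_{\vt_k}$, equation~\eqref{eq:tilt} gives, for every multi-index $\gamma$,
\[
 \E\{(Y)_jT^\gamma\}=H_{j\gamma}(\Gamma):=\sum_{k=2}^K\pi_k\int t^\gamma\psi_{\vt_k}(j,t)\,dt .
\]
Each $H_{j\gamma}$ is a polynomial in the $\pi_k$ and the $\vt_k$.

We measure the quality of $V$ by the unexplained variance
\[
 \Phi(V)=\sum_{k=2}^K\pi_k\tau_k(V),
 \qquad
 \tau_k(V)=\min_{b\in V}\,(b_k-b)^\top\Sigma_k(b_k-b).
\]
The minimum is attained at $b_k(V)=US_k^{-1}v_k$. Hence
\begin{equation}\label{eq:tau}
 \tau_k(V)=\tau(\vt_k),\qquad\text{where}\quad
 \tau(\vt)=2\log\kappa-v^\top S^{-1}v .
\end{equation}
Thus $\Phi(V)=\int\tau\,d\Gamma$ depends on the model only through $\Gamma$, and $\tau$ is Lipschitz on $\calT_r$.

Put $g_k=\Sigma_k\{b_k-b_k(V)\}$. This vector is orthogonal to $V$, so
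\begin{equation}\label{eq:g}
 \tau_k(V)=g_k^\top\Sigma_k^{-1}g_k=g_k^\top b_k .
\end{equation}
For a unit vector $u$, minimizing along the line $b_k(V)+\R u$ gives
\begin{equation}\label{eq:descent}
 \Phi(V+\R u)\le\Phi(V)-\frac1B\sum_{k=2}^K\pi_k(u^\top g_k)^2 .
\end{equation}

\subsection{Identifiability from projections}\label{sec:ident}

To use~\eqref{eq:descent}, we must estimate $\Phi$ and find a direction correlated with some $g_k$. Both tasks rely on an ordering of the components, in the manner of Teicher (1963). Divide a finite set of distinct points of $\calT_r$ into \emph{groups} with the same value of $(m,v,S)$. The \emph{leader} of a group is its member with the lexicographically largest triple $(\kappa,\alpha\xi,\xi)$.

\begin{lemma}\label{lem:indep}
There is an integer $L$, depending only on $K$, such that the following statements hold for $r\le2K$ and for sums of at most $2K$ terms.
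\begin{enumerate}[label=(\roman*)]
\item Let the pairs $(m_i,S_i)$, with $S_i\succ0$, be distinct, and let $q_i(t)$ be polynomials of degree at most two. If all moments of order at most $L$ of $\sum_iq_i(t)\phi_r(t;m_i,S_i)$ vanish, then every $q_i$ is zero.
\item Let $\vt_i\in\calT_r$ be distinct, and let $q_i(j,t)$ be polynomials of total degree at most two. Suppose that
\begin{equation}\label{eq:vanish}
 \int t^\gamma\sum_iq_i(j,t)\psi_{\vt_i}(j,t)\,dt=0,
 \qquad 1\le j\le L,\quad|\gamma|\le L .
\end{equation}
Then the coefficient of $j^2$ in $q_i$ is zero whenever $\vt_i$ is a leader. If all $q_i$ are constant, or if all $\alpha_i$ are zero, then every $q_i$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

The conclusion about $j^2$ can fail for components that are not leaders. Replacing $(\alpha,\xi)$ by $(\alpha/(1+\alpha),(1+\alpha)\xi)$ multiplies $w_\vt(j)$ by $1+j\alpha$. Doing so twice expresses $j^2\psi_\vt$, for $\alpha>0$, as a linear combination of three functions of the form $\psi_{\vt'}$. This reflects the weak identifiability of negative binomial mixtures studied by Do, Do and Nguyen (2022). However, by~\eqref{eq:tau}, a leader has the largest unexplained variance in its group. For descent it is therefore enough to see the leaders.

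Let $H=(H_{j\gamma}:1\le j\le L,\ |\gamma|\le L)$. Call $\Gamma=\sum_{k=2}^K\pi_k\delta_{\vt_k}$ \emph{admissible} if $\pi_k\in[1/B,1]$ and $\vt_k\in\calT_r$. A \emph{filter} is a real array $P=(P_{j\gamma})$ with the same indices as $H$. For a function $f(j,t)$, put
\[
 \langle P,f\rangle=\sum_{j,\gamma}P_{j\gamma}\int t^\gamma f(j,t)\,dt .
\]
Let $\calE$ be the set of monomials in $(j,t)$ of total degree at most two, with $j^2$ excluded.

\begin{lemma}\label{lem:quant}
There is $C_1=C_1(K,B)$ such that the following statements hold for $r\le2K$ and $0<\eta\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma$ and $\Gamma'$ are admissible and $\|H(\Gamma)-H(\Gamma')\|\le\eta^{C_1}$, then $\dBL(\Gamma,\Gamma')\le\eta$.
\item Let $\vt_2,\ldots,\vt_K\in\calT_r$ and $k_0\in\{2,\ldots,K\}$. There are a filter with $\|P\|\le\eta^{-C_1}$, a set $J\subset\{2,\ldots,K\}$, and an index $k_1\in J$ such that
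\begin{gather}
 |\langle P,j^2\psi_{\vt_k}\rangle-\ind(k\in J)|<\eta,
 \quad |\langle P,e\psi_{\vt_k}\rangle|<\eta
 \qquad(k\ge2,\ e\in\calE),\label{eq:filter}\\
 \kappa_{k_1}>\kappa_{k_0}-\eta,\qquad
 \|v_{k_1}-v_{k_0}\|<\eta,\qquad
 \|S_{k_1}-S_{k_0}\|<\eta.\label{eq:near}
\end{gather}
If all $\alpha_k$ are zero, one can take $k_1=k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Merge equal atoms of $\Gamma-\Gamma'$ and apply Lemma~\ref{lem:indep}(ii) with constant $q_i$. This shows that $H(\Gamma)=H(\Gamma')$ implies $\Gamma=\Gamma'$. The distance $\dBL$ is continuous in the weights and atoms. It is semialgebraic, being the value of a linear program in the values of $f$ at the atoms. Now apply (F2).

(ii) First fix the $\vt_k$. Choose $k_1$ so that $\vt_{k_1}$ is the leader of the group of $\vt_{k_0}$, and let $J=\{k:\vt_k=\vt_{k_1}\}$. On tuples $(q_2,\ldots,q_K)$ of polynomials of degree at most two, consider the linear functional that adds the coefficients of $j^2$ over $k\in J$. By Lemma~\ref{lem:indep}(ii), it vanishes whenever all the integrals in~\eqref{eq:vanish} do. It is therefore a linear combination of those integrals. The coefficients of this combination form a filter for which the left sides in~\eqref{eq:filter} are zero. Also, \eqref{eq:near} holds by the definition of a leader.

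For fixed $\eta$, the strict inequalities \eqref{eq:filter}--\eqref{eq:near} remain true, with the same $(P,J,k_1)$, in a neighborhood of $(\vt_2,\ldots,\vt_K)$. Finitely many such neighborhoods cover $\calT_r^{K-1}$. Hence
\[
 f(\eta)=\sup_{\vt_2,\ldots,\vt_K,\,k_0}\ \inf\{\|P\|:\text{\eqref{eq:filter}--\eqref{eq:near} hold for some $J$ and $k_1\in J$}\}
\]
is finite. It is nonincreasing and semialgebraic, so (F1) applied to $f+1$ gives the bound.

When all $\alpha_k$ are zero, the last assertion of Lemma~\ref{lem:indep}(ii) permits the choice $k_1=k_0$. The same argument then applies on this compact subset of $\calT_r^{K-1}$.
\end{proof}

\subsection{Estimation}\label{sec:est}

All expectations will be estimated by the truncated averages of the next lemma. Scalar expectations correspond to $d=1$ and $W=1$.

\begin{lemma}\label{lem:conc}
Let $(F_i,W_i)$, $i=1,\ldots,n$, be independent copies of $(F,W)\in\R\times\R^d$. Suppose that $\E F^4\le C_0$ and $(\E|u^\top W|^l)^{1/l}\le C_0\sqrt l$ for all unit vectors $u$ and all $l\ge1$. Let $z\ge d$ and $A=\sqrt{n/z}$. With probability at least $1-2e^{-z}$,
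\[
 \Big\|\frac1n\sum_{i=1}^nF_i\ind(|F_i|\le A)W_iW_i^\top-\E(FWW^\top)\Big\|\le C'\sqrt{z/n},
\]
where $C'$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and let $D=F\ind(|F|\le A)(u^\top W)^2$. The truncation bias is at most $\E\{F^2(u^\top W)^2\}/A\le C'/A$. For integers $l\ge2$,
\[
 \E|D|^l\le A^{l-2}(\E F^4)^{1/2}(\E|u^\top W|^{4l})^{1/2}\le l!\,(C')^lA^{l-2}.
\]
By Bernstein's inequality, the sample mean of $D$ is within $C'(\sqrt{z/n}+Az/n)$ of $\E D$, except with probability $2e^{-4z}$. Take a union bound over a $1/4$-net of the sphere with at most $9^d\le e^{3z}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
\end{proof}

Under (A1)--(A2), the lemma applies to $F=(Y)_jT^\gamma$, with $j$ and $|\gamma|$ bounded in terms of $K$, and to $W=1$, $W=X$, or $W=(1,X^\top)^\top$. The constant $C_0$ does not depend on $p$ or $U$.

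Fix a small $\eta>0$ and a sufficiently large constant $C_2$. The \emph{fit on $V$} is a minimizer $\widehat\Gamma$ of $\|H(\Gamma')-\widehat H\|$, where $\widehat H$ contains the estimated moments of $(Y,T)$ and the parameters of $\Gamma'$ run over an admissible grid of mesh $\eta^{C_2}$. The grid has at most $\eta^{-C}$ points. Since $H$ is Lipschitz, Lemma~\ref{lem:quant}(i) gives
\begin{equation}\label{eq:fit}
 \|\widehat H-H(\Gamma)\|\le\eta^{C_2}
 \quad\Longrightarrow\quad
 \dBL(\widehat\Gamma,\Gamma)\le\eta .
\end{equation}
The fit supplies $\widehat\pi_k$, $\widehat\alpha_k$, and
\begin{equation}\label{eq:output}
 \widehat b_k=U\widehat S_k^{-1}\widehat v_k,\qquad
 \widehat a_k=\log\widehat\xi_k-\widehat m_k^\top\widehat S_k^{-1}\widehat v_k,\qquad
 \widehat\Phi(V)=\int\tau\,d\widehat\Gamma .
\end{equation}
For a filter $P$, define
\[
 M(P)=\sum_{j,\gamma}P_{j\gamma}M_{j\gamma},
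 \qquad M_{j\gamma}=\E\{(Y)_jT^\gamma XX^\top\}.
\]

The algorithm has a dense and a sparse version. Split the sample into $2N+1$ equal batches, set $V_0=\{0\}$, and perform the following steps for $i=0,\ldots,N-1$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=4.5em]
\item Form a list of candidate directions. In the dense version, estimate the matrices $M_{j\gamma}$ for $V_i$ from a new batch. For each $P$ in an $\eta$-net of $\{\|P\|\le\eta^{-C_1}\}$, list a unit vector $u$ with $u^\top\widehat M(P)u\ge\lambda_{\max}\{\widehat M(P)\}-\eta$. In the sparse version, list the $p$ coordinate vectors.
\item From another new batch, compute the fit on $V_i+\R u$ for every candidate $u$. Keep a fit with the smallest $\widehat\Phi$.
\item Let $V_{i+1}$ be the span of the slopes $\widehat b_2,\ldots,\widehat b_K$ of that fit.
\end{enumerate}

Finally, compute the fit on $V_N$ from the last batch, and return
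\[
 \widehat\calR=\sum_{k=2}^K\widehat\pi_k\,\delta_{(\widehat a_k,\widehat b_k,\widehat\alpha_k)} .
\]
Because of Step 3, no fit involves more than $K$ covariate directions. In the operation counts below, arithmetic operations, elementary functions, and Gaussian random draws have unit cost.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2). There is $C=C(K,B)$ such that, for all $p\ge1$ and $\eps,\delta\in(0,1/2]$, and suitable $\eta$ and $N$,
\[
 \Pr\{\dBL(\widehat\calR,\calR)\le\eps\}\ge1-\delta
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The dense version is used and $n\ge\eps^{-C}\{p+\log(1/\delta)\}$. The algorithm takes at most $\eps^{-C}np\log(p/\delta)$ operations.
\item The slopes satisfy $\|b_k\|_1\le s$ for a known $s\ge1$, the sparse version is used, and $n\ge(s/\eps)^C\log(p/\delta)$. The algorithm takes at most $(s/\eps)^Cnp$ operations.
\end{enumerate}
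\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

The same method covers the classical CWM with a continuous response.

\begin{corollary}\label{cor:linear}
Consider a CWM with components $k=2,\ldots,K$ only, satisfying (A1), in which $Y\mid(X,Z=k)\sim N(a_k+b_k^\top X,\sigma_k^2)$ with unknown $\sigma_k^2\in[0,B]$. The conclusions of Theorem~\ref{thm:main} hold for the measure $\sum_k\pi_k\delta_{(a_k,b_k,\sigma_k^2)}$.
\end{corollary}

\begin{proof}
Replace $(Y)_j$ by $e^{jY}$. Then \eqref{eq:tilt} holds with $\alpha_k=0$ and $2\log\kappa_k=b_k^\top\Sigma_kb_k+\sigma_k^2$, and Lemma~\ref{lem:conc} still applies. Now $\tau(\vt_k)=\tau_k(V)+\sigma_k^2$. The criterion in Step 2 thus estimates $\Phi(V)$ plus a constant that does not depend on $V$, so the comparison of candidates is unaffected. Inequality~\eqref{eq:leader} of Appendix B holds because Lemma~\ref{lem:quant}(ii) allows $k_1=k_0$. The rest of that appendix is unchanged, with $\widehat\sigma_k^2=\tau(\widehat\vt_k)$ in the output.
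\end{proof}

When the slopes are separated, a subspace with small $\Phi$ distinguishes the components. It can then be used to estimate each component in all $p$ dimensions.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A2), and suppose that $\|b_k-b_l\|\ge1/B$ for $2\le k<l\le K$. Let $\delta\in(0,1/2]$, $z=p+\log(1/\delta)$, and $n\ge Cz$. There is an estimator, computable in $Cnpz$ operations, such that with probability at least $1-\delta$, after a permutation of the count components,
\begin{align*}
 |\widehat\pi_k-\pi_k|+\|\widehat\mu_k-\mu_k\|+\|\widehat\Sigma_k-\Sigma_k\|&\le C\sqrt{z/n},&&k=1,\ldots,K,\\
 |\widehat a_k-a_k|+\|\widehat b_k-b_k\|+|\widehat\alpha_k-\alpha_k|&\le C\sqrt{z/n},&&k=2,\ldots,K.
\end{align*}
Conversely, for $n\ge p$ and any estimator, there is a model in this class under which, with probability at least $1/8$, the largest slope error is at least $c\sqrt{p/n}$ for every permutation.
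\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The model of Park, McLachlan and Oh (2026) also contains Poisson covariates with means $\nu_{kj}$ and categorical covariates with probabilities $\rho_{k\ell c}$. Given $Z$, these are independent of one another and of $X$. They enter $\log\lambda_k$ linearly, the categorical ones through dummy variables.

\begin{corollary}\label{cor:mixed}
Add to the model of Theorem~\ref{thm:rate} at most $B$ such covariates, with $1/B\le\nu_{kj}\le B$, $\rho_{k\ell c}\ge1/B$, and regression coefficients bounded by $B$. The upper bound and the operation count of Theorem~\ref{thm:rate} then hold for all parameters of the enlarged model.
\end{corollary}

\begin{proof}
Consider the baseline stratum, in which all count covariates are zero and all categorical covariates are at their reference levels. Consider also the strata obtained from it by setting one count covariate to one, or by changing one category. There are at most $C$ of these strata. Each has probability at least $c$ in every component, so each contains at least $cn/2$ observations except with probability $Ce^{-cn}$.

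Within a stratum, $(X,Y)$ follows a model covered by Theorem~\ref{thm:rate} with a larger constant $B$. Only the weights and intercepts depend on the stratum. Apply the theorem in each stratum and match the labels by the separated slopes. Differences of intercepts give the coefficients of the discrete covariates. Multiplying the estimated weights by the stratum frequencies estimates the joint probabilities of label and stratum. Their ratios to the baseline give $\nu_{kj}$ and the odds of each category against its reference level, and hence $\rho_{k\ell c}$. The baseline probability then gives $\pi_k$. All these operations are Lipschitz near the parameter set.
\end{proof}

\section{Unspecified overdispersion}\label{sec:semi}

We now consider the semiparametric extension suggested by Park, McLachlan and Oh (2026). Assumption (A2) is replaced by the following.

\begin{enumerate}[label=(A\arabic*),start=3,leftmargin=3.2em]
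\item Given $X$ and $Z=k\ge2$, the response is Poisson with mean $h\lambda_k(X)$, where $h$ is drawn independently of $X$ from an unknown distribution $G_k$ on $(0,\infty)$ with $\int h\,dG_k=1$ and $\int h^{4K}dG_k\le B$.
\end{enumerate}

A statistical query algorithm (Kearns, 1998) does not see individual observations. It chooses functions $f(x,y)$ with values in $[-1,1]$, possibly adaptively and at random. For each, an oracle returns $\E f(X,Y)$ up to a given tolerance. Tolerance $n^{-1/2}$ corresponds to the precision of an average of $n$ observations.

\begin{theorem}\label{thm:semi}
Consider the class of models satisfying (A1) and (A3).
\begin{enumerate}[label=(\alph*)]
\item Let $\eps,\delta\in(0,1/2]$ and $n\ge\eps^{-C}\{p+\log(1/\delta)\}$. There is an estimator, not claimed to be computationally efficient, that is within Hausdorff distance $\eps$ of $\{b_2,\ldots,b_K\}$ with probability at least $1-\delta$.
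\item Let $K\ge5$ and $0<\theta<1$. Let $B$ be sufficiently large in terms of $K$, and $p$ sufficiently large in terms of $(K,\theta)$. Suppose that a statistical query algorithm makes at most $\exp(p^\theta/8)$ queries of tolerance $n^{-1/2}$, where
\[
 n\le c\,p^{(1-\theta)(K-2)/2},
\]
and returns $K-1$ vectors. Then there are a model in the class and a valid oracle for which, with probability at least $1/2$, some slope is farther than $1/4$ from all the returned vectors.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

The comparison with Theorem~\ref{thm:main} can be made within the statistical query model. A function with bounded second moment, truncated at $A$ and queried with tolerance $\zeta$, has its mean determined within $C/A+A\zeta$. Taking $A=\zeta^{-1/2}$ and querying every entry determines $M_{j\gamma}$ within $Cp\sqrt\zeta$ in operator norm. Under (A2), the dense algorithm therefore needs only $\eps^{-C}p^2$ queries of tolerance $\eps^Cp^{-2}$, whatever the value of $K$. Under (A3), no powers of $p$ that are independent of $K$ suffice.

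\section{Discussion}\label{sec:discussion}

For a fixed number of components and under (A1)--(A2), the regressions of a ZINBCWM can be estimated with a sample size linear in the number of covariates and a running time nearly linear in the size of the data. The covariance matrices need not be estimated for this purpose. If the slopes are separated, they can be recovered afterwards at the rate $\sqrt{p/n}$.

Theorem~\ref{thm:semi} gives a computational reason to retain a parametric count distribution when there are many covariates. Under the negative binomial model, a missed slope leaves a lognormal factor that the data reveal. With unspecified mixing distributions, this factor can be absorbed into the overdispersion, and other components can cancel every low-order moment that would point to the missing direction.

The results concern the dependence on $p$ and $n$. The exponent $C$ in Theorem~\ref{thm:main} is not explicit, and no polynomial dependence on $K$ is claimed. Without separation, some growth of this exponent with $K$ is to be expected, since it occurs already for mixtures without covariates (Heinrich and Kahn, 2018). The grids in our algorithm are likely to be very large, and we do not propose it as a ready replacement for EM. The computational lower bound is restricted to statistical query algorithms. We do not treat a growing number of discrete covariates, since omitting these produces overdispersion outside the finite-dimensional family used here. A practical version of the method might replace each grid search by a likelihood fit in at most $K$ dimensions; its analysis is left open.

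\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. In \emph{IEEE Symposium on Foundations of Computer Science}.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Candocia, A., Varma, A. and Davenport, M. (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.

Chen, S., Klivans, A. R. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. In \emph{IEEE Symposium on Foundations of Computer Science}.

Chen, S., Li, J. and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. In \emph{ACM Symposium on Theory of Computing}.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5, 173--187.

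Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{IEEE Symposium on Foundations of Computer Science}.

Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 64(2), Article 8.

Gershenfeld, N. (1997). Nonlinear inference and cluster-weighted modeling. \emph{Annals of the New York Academy of Sciences}, 808, 18--24.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.

Ingrassia, S., Punzo, A., Vittadini, G. and Minotti, S. C. (2015). The generalized linear mixed cluster-weighted model. \emph{Journal of Classification}, 32, 85--113.

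Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 983--1006.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. \emph{Technometrics}, 34, 1--14.

\emph{Learning mixtures of linear regressions in polynomial time}. Preprint, arXiv:2612.50967.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{Journal of the American Statistical Association}, 87, 1025--1039.

Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. In \emph{Conference on Learning Theory}.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In \emph{IEEE Symposium on Foundations of Computer Science}.

Park, J., McLachlan, G. J. and Oh, S. (2026). Cluster-weighted modeling for count data with excess zeros and mixed-type covariates. arXiv:2611.13021.

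Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. In \emph{International Conference on Artificial Intelligence and Statistics}.

St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST}, 19, 209--256.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.

Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. In \emph{Advances in Neural Information Processing Systems}.

\endgroup

\section*{Appendix A: Proof of Lemma \ref{lem:indep}}

\paragraph{Reduction to identities.}
Fix $r$ and the number of terms. For every $j\ge1$ and every $\gamma$, the integral in~\eqref{eq:vanish} is a polynomial in the $\vt_i$ and the coefficients of the $q_i$. By the Hilbert basis theorem, finitely many of these polynomials generate the same ideal as all of them. Hence, for some $L$ depending only on $K$, condition~\eqref{eq:vanish} implies the same equations for all $j\ge1$ and all $\gamma$.

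A finite sum of polynomials times Gaussian densities has an entire Fourier transform, so it vanishes if all its moments do. Thus \eqref{eq:vanish} implies
\begin{equation}\label{eq:identity}
 \sum_iq_i(j,t)\,w_{\vt_i}(j)\,\phi_r(t;m_i+jv_i,S_i)=0
 \qquad\text{for all }j\ge1,\ t\in\R^r .
\end{equation}
After enlarging $L$, the same argument shows that the sum in part (i) vanishes identically.

\paragraph{Part (i).}
The case $r=0$ has only one term, so let $r\ge1$. Absorb constants into the $q_i$ and write the sum as $\sum_iq_i(t)e^{E_i(t)}$, where the $E_i$ are distinct quadratic polynomials with $E_i(0)=0$. Discard the terms with $q_i\equiv0$, and suppose that some remain. Choose $t_0$ such that all remaining $q_i(t_0)$ are nonzero and the values $E_i(t_0)$ are distinct. The polynomials $x\mapsto E_i(xt_0)$ then have nonconstant pairwise differences. As $x\to\infty$, one term of the sum dominates all others, which is a contradiction.

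\paragraph{Part (ii).}
For all large $j$, distinct triples $(m,v,S)$ give distinct pairs $(m+jv,S)$. By \eqref{eq:identity} and part (i), each group $I$ satisfies
\begin{equation}\label{eq:group}
 \sum_{i\in I}q_i(j,t)\,w_{\vt_i}(j)=0
 \qquad\text{for all large $j$ and all $t$.}
\end{equation}
From~\eqref{eq:w},
\begin{equation}\label{eq:ratio}
 \frac{w_\vt(j+1)}{w_\vt(j)}=\kappa^{2j+1}(\xi+j\alpha\xi).
\end{equation}
Suppose that $(\kappa,\alpha\xi,\xi)$ is lexicographically larger than $(\kappa',\alpha'\xi',\xi')$. We claim that $w_{\vt'}(j)/w_\vt(j)\to0$. If $\kappa>\kappa'$, or if $\kappa=\kappa'$ and $\alpha\xi>\alpha'\xi'$, the quotient of~\eqref{eq:ratio} by its primed version has a limit in $(1,\infty]$. In the remaining case, $\xi>\xi'$ and this quotient equals
\[
 1+\frac{\xi-\xi'}{\xi'+j\alpha\xi},
\]
whose product over $j$ diverges. This proves the claim. If $\alpha=\alpha'=0$, the convergence is at least geometric.

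Let $\vt_i$ be the leader of $I$. Set $t=0$ in~\eqref{eq:group}, divide by $j^2w_{\vt_i}(j)$, and let $j\to\infty$. The limit is the coefficient of $j^2$ in $q_i$, which is therefore zero.

For the last assertion, discard the terms with $q_i\equiv0$, and suppose that some group is still nonempty. Let $\vt_i$ be the leader of what remains of it, and choose $t$ with $q_i(\cdot,t)\not\equiv0$. Divide~\eqref{eq:group} by $w_{\vt_i}(j)$. If all the polynomials are constant, or all the dispersions are zero, the other terms tend to zero. A nonzero polynomial in $j$ does not, which is a contradiction. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:main}}

We take $\eta$ smaller than a constant depending on $(K,B)$. Set $N=\lceil B^3\log(1/\eta)\rceil$ in the dense version and $N=\lceil B^3/\eta\rceil$ in the sparse version.

\paragraph{Sampling error.}
Conditionally on the earlier steps, the subspaces to which a batch is applied are fixed. For some constant $C_3$, the dense version estimates at most $\eta^{-C_3}$ scalars and matrices, and the sparse version at most $p\eta^{-C_3}$ scalars. Apply Lemma~\ref{lem:conc} with
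\[
 z=p+\log(4\eta^{-C_3}/\delta)
 \qquad\text{and}\qquad
 z=\log(4p\eta^{-C_3}/\delta),
\]
respectively. If $n\ge\eta^{-C}z$ for a large enough $C$, the following event has probability at least $1-\delta/2$: every fit satisfies the premise of~\eqref{eq:fit} and, in the dense version, $\|\widehat M(P)-M(P)\|\le\eta$ at every iteration for every filter in the net. We work on this event. In particular, $|\widehat\Phi-\Phi|\le C\eta$ for every subspace examined.

\paragraph{Steps 2 and 3.}
Let $V'$ be the subspace kept in Step 2 of iteration $i$. Then $\Phi(V')\le\Phi(V_i+\R u)+C\eta$ for every candidate $u$. By~\eqref{eq:atoms}, each $b_k(V')$ is within $C\eta$ of a fitted slope, which belongs to $V_{i+1}\subset V'$. The Pythagorean identity in the inner product $\Sigma_k$ gives $\tau_k(V_{i+1})\le\tau_k(V')+C\eta^2$. Hence
\begin{equation}\label{eq:select}
 \Phi(V_{i+1})\le\Phi(V_i+\R u)+C\eta
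 \qquad\text{for every candidate }u .
\end{equation}

\paragraph{A good candidate in the dense version.}
Write $V=V_i$ and $A_k=\Sigma_kUS_k^{-1}$. Given $U^\top X_{kj}=t$, the vector $X_{kj}$ is Gaussian with covariance $\Sigma_k-A_kS_kA_k^\top$ and mean
\[
 \mu_k+j\Sigma_kb_k+A_k(t-m_k-jv_k)=(\mu_k-A_km_k)+A_kt+jg_k .
\]
Here we used $A_kv_k=\Sigma_kb_k(V)$. All vectors and matrices appearing as coefficients have norm at most $C$. Therefore
\[
 \E(X_{kj}X_{kj}^\top\mid U^\top X_{kj}=t)=j^2g_kg_k^\top+\sum_{e\in\calE}e(j,t)R_{ke},
 \qquad\|R_{ke}\|\le C,
\]
where the matrices $R_{ke}$ do not depend on $(j,t)$. By~\eqref{eq:tilt},
\begin{equation}\label{eq:M}
 M(P)=\sum_{k=2}^K\pi_k\Big\{\langle P,j^2\psi_{\vt_k}\rangle\,g_kg_k^\top
 +\sum_{e\in\calE}\langle P,e\psi_{\vt_k}\rangle\,R_{ke}\Big\}.
\end{equation}

Let $k_0$ maximize $\tau_k(V)$, and take $(P,J,k_1)$ from Lemma~\ref{lem:quant}(ii). By \eqref{eq:tau} and~\eqref{eq:near},
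\begin{equation}\label{eq:leader}
 \tau_{k_1}(V)\ge\tau_{k_0}(V)-C\eta\ge\Phi(V)-C\eta .
\end{equation}
Let $P'$ be a point of the net within $\eta$ of $P$. Equation~\eqref{eq:M} gives $\|M(P')-M(P)\|\le C\eta$. Together with~\eqref{eq:filter}, this yields
\[
 \Big\|\widehat M(P')-\sum_{k\in J}\pi_kg_kg_k^\top\Big\|\le C\eta .
\]
The candidate $u$ computed from $P'$ thus satisfies
\[
 \sum_{k\in J}\pi_k(u^\top g_k)^2
 \ge\lambda_{\max}\Big(\sum_{k\in J}\pi_kg_kg_k^\top\Big)-C\eta
 \ge\pi_{k_1}\|g_{k_1}\|^2-C\eta
 \ge\frac{\Phi(V)}{B^2}-C\eta .
\]
The last step uses \eqref{eq:leader} and the bound $\|g_k\|^2\ge\tau_k(V)/B$, which follows from~\eqref{eq:g}. By \eqref{eq:descent} and~\eqref{eq:select},
\[
 \Phi(V_{i+1})\le(1-B^{-3})\,\Phi(V_i)+C\eta .
\]
Since $\Phi(V_0)\le B^3$, we obtain $\Phi(V_N)\le C\eta$.

\paragraph{A good candidate in the sparse version.}
We use the standard argument for greedy approximation (DeVore and Temlyakov, 1996). With $k_0$ as above, \eqref{eq:g} gives
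\[
 \Phi(V_i)\le g_{k_0}^\top b_{k_0}\le s\|g_{k_0}\|_\infty .
\]
Apply \eqref{eq:descent} and~\eqref{eq:select} to a coordinate vector attaining this maximum norm. For some constant $C_4\ge1$,
\[
 \Phi(V_{i+1})\le\Phi(V_i)-\frac{\Phi(V_i)^2}{B^2s^2}+C_4\eta .
\]
Put $\Phi_*=Bs\sqrt{2C_4\eta}$. While the sequence exceeds $\Phi_*$, it decreases by at least $C_4\eta$ per iteration, so it reaches $[0,\Phi_*]$ within $N$ iterations. From then on it cannot exceed $\Phi_*+C_4\eta$. Hence $\Phi(V_N)\le Cs\sqrt\eta$.

\paragraph{The output.}
The map $\vt\mapsto(\log\xi-m^\top S^{-1}v,\ US^{-1}v,\ \alpha)$ used in~\eqref{eq:output} is Lipschitz on $\calT_r$, uniformly in $U$. For $V=V_N$, it sends $\vt_k$ to
\[
 \big(a_k+\{b_k-b_k(V)\}^\top\mu_k,\ b_k(V),\ \alpha_k\big).
\]
Since $\|b_k-b_k(V)\|^2\le B\tau_k(V)\le B^2\Phi(V)$, it follows that
\[
 \dBL(\widehat\calR,\calR)\le C\eta+C\sqrt{\Phi(V_N)} .
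\]
This is at most $\eps$ if $\eta=c\eps^2$ in case (a) and $\eta=c\eps^4/s^2$ in case (b). As $\eps\le1/2$, constant factors can be absorbed into the exponent, which gives the stated sample sizes.

\paragraph{Operation counts.}
In the dense version there are at most $\eta^{-C}$ fits, each costing at most $Cnp+\eta^{-C}$ operations. The matrix $\widehat M(P)$ is a weighted sum of the matrices $XX^\top$ over a batch. It can therefore be applied to a vector in $Cnp$ operations without being formed.

On the event above, $\|\widehat M(P)\|\le\Lambda$ for a known $\Lambda=\eta^{-C}$. Apply the power method to $\widehat M(P)+\Lambda I$, starting from a uniform random unit vector. Except with probability $\delta'$, the starting vector has squared inner product at least $\delta'^2/p$ with a fixed top eigenvector. Relative to that eigenvector, each multiplication shrinks the directions whose eigenvalues are more than $\eta/2$ below the top by a factor of at most $1-\eta/(4\Lambda)$. Hence $\eta^{-C}\log(p/\delta')$ multiplications give the accuracy required in Step 1. Taking $\delta'=\delta\eta^{C}$ makes the total failure probability of these computations at most $\delta/2$. This proves the count in (a).

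In the sparse version, compute $U^\top X$ once per observation and iteration. The additional coordinate needed for each candidate then costs $C$ operations per observation. Each iteration takes at most $Cnp+p\eta^{-C}$ operations, which proves the count in (b). \qed

\section*{Appendix C: Proof of Theorem \ref{thm:rate}}

Write $\eps_n=\sqrt{z/n}$. By assumption, $\eps_n$ is as small a constant as we wish.

\paragraph{A separating projection.}
Run the dense algorithm on half of the sample, with failure probability $\delta/2$ and a small constant $\eta$ to be fixed below. Let $V=V_N$. For small $\eta$, Appendix B gives $\|b_k(V)-b_k\|\le1/(4B)$. The vectors $S_k^{-1}v_k$ are then separated by $1/(2B)$. Hence there is $c_0\in(0,1)$, not depending on $\eta$, such that
\[
 \max(\|v_k-v_l\|,\|S_k-S_l\|)\ge c_0\qquad(k\ne l).
\]
By~\eqref{eq:atoms}, the final fit can be relabeled so that $\widehat\vt_k$ is within $B\eta$ of $\vt_k$. Testing $\widehat\Gamma-\Gamma$ against $(c_0/2-\|\vt-\vt_k\|)_+$ also gives $|\widehat\pi_k-\pi_k|\le C\eta$.

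If $\|v_k-v_l\|\ge c_0$, at most one integer $j$ satisfies $\|m_k-m_l+j(v_k-v_l)\|<c_0/2$. There are fewer than $K^2$ pairs $(k,l)$. Thus $\{1,\ldots,3K^2\}$ contains three consecutive integers at each of which the pairs $(m_k+jv_k,S_k)$, $k\ge2$, are separated by $c_0/2$. Select the three consecutive integers that maximize the smallest estimated separation. For small $\eta$, the true separation at these integers is at least $c_0/4$. Below, $j$ is one of them.

Put $\widetilde X=(1,X^\top)^\top$. From the other half of the sample, estimate $\E(\widetilde X\widetilde X^\top)$ and
\[
 \widetilde M_{j\gamma}=\E\{(Y)_jT^\gamma\widetilde X\widetilde X^\top\},\qquad|\gamma|\le L .
\]
These matrices have norm at most $C$. By Lemma~\ref{lem:conc}, all errors are at most $C\eps_n$ with probability at least $1-\delta/2$. The rest of the upper bound is deterministic.

\paragraph{Refinement in low dimension.}
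Fix $j$, and let $\omega^*=(\pi_kw_k(j),\,m_k+jv_k,\,S_k)_{k\ge2}$. The upper left entries of the $\widetilde M_{j\gamma}$ form the vector $\mathcal H(\omega^*)$ of moments of order at most $L$ of the Gaussian mixture with these weights, means, and covariance matrices.

The map $\mathcal H$ is polynomial, and its derivative at $\omega^*$ is injective. Indeed, a directional derivative of the mixture density is a sum of quadratic polynomials times the component densities. Because the weights are positive, these polynomials all vanish only for the zero direction, and Lemma~\ref{lem:indep}(i) applies. The possible values of $\omega^*$ lie in a compact set of mixtures with positive weights and separated components. The smallest singular value of the derivative is therefore at least $c$ on a fixed neighborhood of that set.

The initial fit gives $\omega^0$ with $\|\omega^0-\omega^*\|\le C\eta$. Let $D$ be the derivative of $\mathcal H$ at $\omega^0$ and $D^+$ its pseudoinverse, and iterate
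\[
 \omega^{i+1}=\omega^i+D^+\{\widehat{\mathcal H}-\mathcal H(\omega^i)\}.
\]
Since $D^+D=I$, Taylor's theorem gives
\[
 \|\omega^{i+1}-\omega^*\|\le C(\eta+\|\omega^i-\omega^*\|)\,\|\omega^i-\omega^*\|+C\eps_n .
\]
Fix $\eta$ small enough. By induction, the first term on the right is at most $\|\omega^i-\omega^*\|/2$. After $C\log n$ iterations we obtain $\widehat\omega$ with $\|\widehat\omega-\omega^*\|\le C\eps_n$.

\paragraph{Recovery in $p$ dimensions.}
Write $\phi_{lj}(t)=\phi_r(t;m_l+jv_l,S_l)$. For each $k\ge2$, consider the following linear system for a polynomial $P_k(t)=\sum_{|\gamma|\le L}P_{k\gamma}t^\gamma$:
\[
 \int P_k(t)\,t^{\gamma'}\phi_{lj}(t)\,dt=\ind(l=k)\int t^{\gamma'}\phi_{kj}(t)\,dt,
 \qquad l\ge2,\quad|\gamma'|\le2 .
\]
It has full row rank by Lemma~\ref{lem:indep}(i). Its minimum-norm solution is thus a smooth function of $\omega^*$ near the compact set above. Substituting $\widehat\omega$ estimates this solution within $C\eps_n$.

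The conditional moments of $X_{lj}$ of order at most two, given $U^\top X_{lj}=t$, are polynomials in $t$ of degree at most two. Hence \eqref{eq:tilt} gives
\[
 \sum_\gamma P_{k\gamma}\widetilde M_{j\gamma}
 =\pi_kw_k(j)\,\E(\widetilde X_{kj}\widetilde X_{kj}^\top),
 \qquad\widetilde X_{kj}=(1,X_{kj}^\top)^\top .
\]
The left side is estimated within $C\eps_n$ in operator norm, and $\pi_kw_k(j)\ge c$. Its blocks therefore give $\pi_kw_k(j)$, $\mu_k+j\Sigma_kb_k$, and $\Sigma_k$ within $C\eps_n$.

Two consecutive values of $j$ now give $\mu_k$ and $\Sigma_kb_k$, and hence $b_k$ and $\kappa_k$. By~\eqref{eq:ratio}, the three weights give $\xi_k+j\alpha_k\xi_k$ at two consecutive values of $j$, and hence $\xi_k$ and $\alpha_k$. Then $a_k=\log\xi_k-b_k^\top\mu_k$, and $\pi_k$ follows from $\pi_kw_k(j)$. Subtracting the contributions of the count components from $\E(\widetilde X\widetilde X^\top)$ gives $\pi_1$, $\mu_1$, and $\Sigma_1$. By (A1), each of these operations is Lipschitz near the true values, with a constant independent of $p$. This proves the error bounds.

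The first stage takes $Cnp\log(p/\delta)$ operations. Forming the matrices takes $Cnp^2$, and inverting the $\widehat\Sigma_k$ takes $Cp^3$. The total is at most $Cnpz$.

\paragraph{The lower bound.}
Take $\pi_k=1/K$, $\mu_k=0$, $\Sigma_k=I$, and $a_k=\alpha_k=0$. Let $b_k=(k-2,0,\ldots,0)^\top$ for $k\ge3$, and let $b_2$ range over $\{-\Delta,\Delta\}^p$, where $\Delta=c/\sqrt n$ and $\Delta\sqrt p\le1/4$. These models belong to the class.

Even if $Z$ is observed, changing one sign of $b_2$ gives a Kullback--Leibler divergence of at most $Cn\Delta^2$ for the sample. For small $c$, Assouad's lemma shows that any estimator of the signs makes at least $p/4$ errors in expectation under one of these models. It then makes at least $p/8$ errors with probability at least $1/8$.

Suppose that all slope errors are below $\Delta\sqrt{p/8}$ for some permutation. The shortest estimated slope is then the one matched to $b_2$, and its signs contain fewer than $p/8$ errors. This event therefore fails with probability at least $1/8$ under one of the models. \qed

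\section*{Appendix D: Proof of Theorem \ref{thm:semi}}

\paragraph{Part (a).}
Under (A3), identity~\eqref{eq:tilt} holds for $1\le j\le K$ with
\[
 w_k(j)=\kappa_k^{j^2}\xi_k^j\int h^j\,dG_k .
\]
By Jensen's inequality and (A3), the weights $\pi_kw_k(j)$ lie in a fixed interval $[c,C]$.

Let $r=\min(p,2K)$. For a projection $U\in\R^{p\times r}$, regard these weights and the triples $(m_k,v_k,S_k)$ as free parameters in a compact semialgebraic set. Suppose that two parameter values give the same moments $\E\{(Y)_jT^\gamma\}$ for $1\le j\le K$ and $|\gamma|\le L$. By Lemma~\ref{lem:indep}(i), for every $k$ and $j$ there is an index $l$ with
\[
 (m_k+jv_k,S_k)=(m'_l+jv'_l,S'_l).
\]
There are $K$ values of $j$ and $K-1$ values of $l$. For each $k$, some $l$ therefore occurs twice, which forces $(v_k,S_k)=(v'_l,S'_l)$. By symmetry, the sets $\{S_k^{-1}v_k\}$ and $\{(S'_l)^{-1}v'_l\}$ coincide. By (F2), there is a constant $C_5$ such that moment differences of at most $2\eta^{C_5}$ imply a Hausdorff distance of at most $\eta$ between these sets.

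Take an $\eta$-net, in operator norm, of the $p\times r$ matrices with orthonormal columns. It can be chosen with at most $(3/\eta)^{pr}$ points. Estimate the moments above at every point of the net. By the scalar case of Lemma~\ref{lem:conc} and a union bound, all errors are at most $\eta^{C_5}$ with probability at least $1-\delta$, provided that $n\ge\eta^{-C}\{p+\log(1/\delta)\}$. Return the slopes of any model in the class whose moments are within $\eta^{C_5}$ of all the estimates. On this event, the true model is one such model.

The true and returned slopes together span a space of dimension at most $r$. Hence some point of the net has a range $V$ within distance $B\eta$ of all of them. For this $V$, we have $\|b_k-b_k(V)\|\le C\eta$ in both models. The two sets of projected slopes are within Hausdorff distance $\eta$, so the two sets of slopes are within $C\eta$. Take $\eta=c\eps$.

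\paragraph{Part (b): construction.}
We hide a direction by Gauss--Hermite quadrature, as in Diakonikolas, Kane and Stewart (2017). The new feature is a choice of the $G_k$ that makes the cancellation hold conditionally on the response.

Put $m=K-2$. Let $\varphi$ be the standard normal density and $Q_0,Q_1,\ldots$ its orthonormal Hermite polynomials. Let $x_l$ and $\omega_l>0$, $l=1,\ldots,m$, be the nodes and weights of the $m$-point Gauss quadrature for $\varphi$. Then
\begin{equation}\label{eq:quad}
 \sum_{l=1}^m\omega_lQ_i(x_l)Q_{i'}(x_l)=\ind(i=i'),\qquad0\le i,i'\le m-1 .
\end{equation}
Let $f_0$ be the $N(0,2)$ density, and define
\[
 f_l(x)=f_0(x)-\rho\,\varphi(x)\sum_{i=1}^{m-1}Q_i(x)Q_i(x_l).
\]
For a small $\rho>0$ depending only on $m$, we have $f_0/2\le f_l\le2f_0$. Each $f_l$ integrates to one and is thus a density.

For a unit vector $u\in\R^p$, define a distribution $\mathbb P_u$ with the following components. In each count component, $Y$ is Poisson with mean $e^R$ given $X$ and a latent variable $R$.
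\begin{itemize}
\item The structural-zero component has weight $1/(2+\rho)$ and $X\sim N_p(0,I)$.
\item One count component has weight $\rho/(2+\rho)$, $X\sim N_p(0,I)$, and $R=(u^\top X+\zeta)/\sqrt2$, where $\zeta$ is an independent standard normal variable. Its slope is $u/\sqrt2$.
\item For $l=1,\ldots,m$, a further count component has weight $\omega_l/(2+\rho)$ and $X\sim N_p(x_lu/\sqrt2,\ I-uu^\top/2)$. Its variable $R$ is independent of $X$ and has density $f_l$. Its slope is zero.
\end{itemize}
The factors $e^{\zeta/\sqrt2}$ and $e^R$ have finite moments of all orders. After their means are moved into the intercepts, $\mathbb P_u$ satisfies (A1) and (A3) for all $B$ above a constant depending only on $K$.

Given $R=x$ and the label of a count component, $u^\top X$ has distribution $N(x'/\sqrt2,1/2)$. Here $x'=x$ in the component with nonzero slope, where $R$ has density $\varphi$, and $x'=x_l$ in the others. Under this normal distribution, $Q_i$ has mean $2^{-i/2}Q_i(x')$. By~\eqref{eq:quad}, for $1\le i\le m-1$,
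\[
 \rho\,\varphi(x)Q_i(x)+\sum_{l=1}^m\omega_lf_l(x)Q_i(x_l)=0\qquad\text{for all }x .
\]
In the structural-zero component, $Q_i(u^\top X)$ also has mean zero. Therefore
\begin{equation}\label{eq:hide}
 \E_u\{Q_i(u^\top X)\mid Y\}=0,\qquad1\le i\le m-1 .
\end{equation}

\paragraph{Part (b): correlations.}
The distribution of $Y$ does not depend on $u$. Let $\mathbb P_0$ be its product with $N_p(0,I)$, and let $L_u=d\mathbb P_u/d\mathbb P_0$. Under $\mathbb P_u$, the part of $X$ orthogonal to $u$ is standard normal and independent of $(u^\top X,Y)$. Thus $L_u$ is a fixed function of $(u^\top X,Y)$.

The density ratio of $N(x'/\sqrt2,1/2)$ to $N(0,1)$ has squared $L^2(\varphi)$ norm $(2/\sqrt3)e^{x'^2/3}$. This expression is integrable against $\varphi(x')$ and finite at each node. The conditional distribution of $u^\top X$ given $Y$ is a mixture of such distributions and of $N(0,1)$. By Jensen's inequality, $\chi=\E_0(L_u-1)^2$ is finite, and it depends only on $K$.

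By~\eqref{eq:hide}, there is an expansion $L_u-1=\sum_{i\ge m}c_i(Y)Q_i(u^\top X)$ in $L^2(\mathbb P_0)$. Since $\E_0\{Q_i(u^\top X)Q_{i'}(u'^\top X)\}=\ind(i=i')(u^\top u')^i$, we obtain
\begin{equation}\label{eq:corr}
 |\E_0\{(L_u-1)(L_{u'}-1)\}|\le\chi\,|u^\top u'|^m .
\end{equation}

\paragraph{Part (b): counting.}
We finish with the pairwise-correlation argument of Feldman et al. (2017). Put $\sigma=p^{-(1-\theta)/2}$. Hoeffding's inequality for random sign vectors gives a set $\mathcal U$ of $\lfloor\exp(p^\theta/4)\rfloor$ unit vectors with $|u^\top u'|\le\sigma$ for $u\ne u'$. Take $c=1/(2\chi)$ in the theorem, so that $\chi\sigma^m\le1/(2n)$.

For a query $f$, let $\mathcal A$ be the set of $u\in\mathcal U$ with $|\E_uf-\E_0f|>n^{-1/2}$. Add these differences with their signs, and apply the Cauchy--Schwarz inequality and~\eqref{eq:corr}. This gives
\[
 \frac{|\mathcal A|^2}{n}\le|\mathcal A|\,\chi+|\mathcal A|^2\chi\sigma^m,
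 \qquad\text{and hence}\qquad|\mathcal A|\le2\chi n .
\]

Let the oracle for $\mathbb P_u$ answer $\E_0f$ whenever this is within tolerance, and $\E_uf$ otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is $\E_0f$. For all but $2\chi n\exp(p^\theta/8)$ members of $\mathcal U$, the actual run coincides with this one.

For large $p$ we have $\sigma\le1/2$, so the slopes $u/\sqrt2$, $u\in\mathcal U$, are more than $1/2$ apart. The $K-1$ vectors returned in that run are therefore within $1/4$ of at most $K-1$ of them. Averaged over the internal randomness and a uniform choice of $u\in\mathcal U$, the success probability is at most
\[
 \frac{2\chi n\exp(p^\theta/8)+K}{\lfloor\exp(p^\theta/4)\rfloor}.
\]
This is below $1/2$ for large $p$, so the success probability is below $1/2$ for some $u\in\mathcal U$. \qed

\end{document}
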